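\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sampling Lattice Points in a Sparse Packing Polytope\\
--- A Ball of Constant Radius Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sampling and approximately counting the integer points of a
packing polytope $\{x\ge 0: Ax\le b\}$, where $A\ge0$. Kannan and Vempala
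(1997) solved both problems for $n$-dimensional polytopes with $m$ facets that
contain a ball of radius $\Omega(n\sqrt{\log m})$. We prove that if $A$ has at
most $\Delta$ nonzero entries in each row and column, then radius
$\Delta^{O(1)}$ suffices, whatever the dimension. At this radius, the volume
and the number of integer points can differ by a factor exponential in $n$.
Our algorithm is a random walk whose mixing time from a warm start is
independent of $n$ and $m$. Radius $\Omega(\Delta)$ is necessary unless
$\mathrm{NP}=\mathrm{RP}$.

\medskip\noindent
\emph{Keywords:} Polytopes, Lattice points, Approximate counting, Random
walks, Spectral gap.
\end{abstract}

\section{Introduction}

Many combinatorial objects are the integer points of a polytope
$P\subseteq\R^n$, and generating them at random has been a motivation for
random walks in convex sets since the volume algorithm of Dyer, Frieze and
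Kannan~\cite{DFK}. The continuous problem is now well understood. For a
polytope with $m$ inequalities, the Dikin walk of Kannan and
Narayanan~\cite{KN} mixes in $O(mn)$ steps from a warm start, that is, from a
distribution of bounded density relative to the uniform one. Sachdeva and
Vishnoi~\cite{SV} gave a short proof for the Gaussian version, and weighted
variants mix in $\widetilde O(n^2)$ steps~\cite{CK}.

The standard way to obtain an integer point is to round a continuous sample
and reject it if it is infeasible. Kannan and Vempala~\cite{KV} proved that
this works when $P$ contains a ball of radius $\Omega(n\sqrt{\log m})$, because
$\vol(P)$ then approximates $|P\cap\Z^n|$. Such an approximation needs a radius
that grows with $n$: for the cube $[0,R]^n$, the two quantities differ by the
factor $(1+1/R)^n$. Other results cover contingency tables~\cite{DKM,Morris}
and systems with a fixed number of constraints~\cite{Dyer}, and there are
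deterministic estimates under analytic or unimodularity
assumptions~\cite{BH,LM}. For sparse systems, algorithms based on the local
lemma~\cite{Moitra} apply when each constraint is rarely violated by independent
variables. They do not cover even the system $z_u+z_w\le 2R$, $z\ge 0$, on the
edges $uw$ of a bounded-degree graph (the multistate hard-core
model~\cite{GMRT} at activity one), where each constraint is violated about
half of the time.

We show that for sparse packing polytopes, a radius that is \emph{independent
of the dimension} suffices. To our knowledge, the best previous condition for
this class was that of~\cite{KV}. Both the rejection step of~\cite{KV} and the
Metropolis filter analyzed in~\cite{SV} compare two densities on all of $\R^n$,
so the errors of all the constraints add up. We make such comparisons only
inside small clusters of nearly tight constraints. The errors then occupy
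different diagonal blocks of a Hessian, and do not accumulate.

\subsection{A Multiplicative Walk on Packing Polytopes}

Let $\Delta\ge2$. A \emph{$\Delta$-sparse packing polytope} is a set
$P=\{x\ge0: a_i^\top x\le b_i \text{ for } i\in[m]\}$, where the matrix with rows
$a_i^\top$ is nonnegative and has between $1$ and $\Delta$ nonzero entries in
each row and column. We apply $\exp$, $\log$ and $\lfloor\cdot\rfloor$ to vectors
coordinatewise. We write $\one_S$ for the indicator vector of $S$, and $\one$ for
the all-ones vector.

Our walk lives on the union of unit cubes $Q=\{x>0:\lfloor x\rfloor\in P\}$. This
set has volume $|P\cap\Z^n|$, and if $x$ is uniform in $Q$ then
$\lfloor x\rfloor$ is uniform in $P\cap\Z^n$. It is not convex, but it has the
following structure.

Call a bounded set $Q=\bigcap_{i\in[m]}Q_i\subseteq(0,\infty)^n$ a
\emph{$(\Delta,\delta)$-body} if there are sets $S_i\subseteq[n]$ and functions
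$g_i:[0,\infty)^n\to[0,\infty)$ such that:
\begin{itemize}
\item $1\le|S_i|\le\Delta$, and each $j\in[n]$ lies in at most $\Delta$ of the
  sets $S_i$;
\item $g_i(x)$, and membership of $x$ in $Q_i$, depend only on the coordinates
  in $S_i$;
\item $g_i$ is convex, positively homogeneous and nondecreasing, and $Q_i$ is a
  Borel set that is closed under decreasing coordinates;
\item $\{x>0:g_i(x)\le e^{-\delta}\}\subseteq Q_i\subseteq\{x>0:g_i(x)\le1\}$.
\end{itemize}
If $P$ contains a ball of radius $R$, then the center of the ball is at least
$R\one$, and so $a_i^\top\one\le b_i/R$. Taking
$Q_i=\{x>0:a_i^\top\lfloor x\rfloor\le b_i\}$ and
$g_i(x)=a_i^\top x/((1+1/R)b_i)$ shows that the union of cubes is a
$(\Delta,1/R)$-body.

Fix the parameters
\begin{equation}\label{eq:param}
\tau:=10^{-6}\Delta^{-27},\qquad \eta:=\tau^2/16,\qquad
\delta_0(\Delta):=10^{-29}\eta^9\Delta^{-24}.
\end{equation}
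Let $\Gamma_\kappa$ be the distribution on $(0,\infty)$ with density proportional
to $s^{\kappa-1}e^{-s/\eta}$. Suppose $x$ is uniform in $Q$, and set
\begin{equation}\label{eq:noise}
t:=\log x,\qquad y:=t+v,
\end{equation}
where $v\sim\Gamma_\kappa^{\otimes n}$ is independent of $x$. Given $y$, the noise
$v$ has density
\[
\pi_y(v)\ \propto\ \one[e^{y-v}\in Q]\prod_{j=1}^n v_j^{\kappa-1}e^{-(1+1/\eta)v_j}.
\]
The \emph{multiplicative walk} uses $\kappa=16$. From a point $x$, it draws $y$ as
in~\eqref{eq:noise}, draws $v'\sim\pi_y$, and moves to $e^{y-v'}$. It is reversible
with respect to the uniform distribution on $Q$. The noise changes each
coordinate by a relative amount of order $\eta$. For comparison, a Dikin step
changes a coordinate by a relative amount $O(1/\sqrt n)$.

Call constraint $i$ \emph{active} at $y$ if $g_i(e^y)>e^{-\delta}$. Since the noise
is positive, an inactive constraint is satisfied by $e^{y-v}$ for every $v$.
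Join two variables if they lie in a common active $S_i$, and call the connected
components of $[n]$ \emph{clusters}. Then $\pi_y$ is exactly a product
$\bigotimes_B\pi_B$ over the clusters $B$. We write $k_j=k_j(y)$ for the size of
the cluster containing $j$.

\subsection{Bochner's Formula, Clusters, and Mixing Time}

We bound the mixing time by means of the following classical criterion. It asks
for convexity of the potential only in an averaged sense.

\begin{theorem}[see {\cite[Section 4.8]{BGL}}]\label{thm:bochner}
Let $y$ have density $e^{-V}$ on $\R^n$ with $V\in C^3$, and let
$Lf:=\sum_j\partial_j^2f-\nabla V^\top\nabla f$. For all $f\in C_c^\infty(\R^n)$,
\begin{equation}\label{eq:bochner}
\E(Lf)^2=\E\big[\|\nabla^2f\|_F^2+\nabla f^\top\nabla^2V\,\nabla f\big].
\end{equation}
If $\E(Lf)^2\ge c\E\|\nabla f\|^2$ for some $c>0$ and all such $f$, then
$\Var h\le c^{-1}\E\|\nabla h\|^2$ for all bounded $h\in C^1(\R^n)$.
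\end{theorem}

\noindent
The second assertion follows from $\E[h\,Lf]=-\E[\nabla h^\top\nabla f]$ and the
density of the functions $Lf$ among mean-zero functions in $L^2$. Our main
technical result is the following.

\begin{theorem}\label{thm:gap}
If $\delta\le\delta_0(\Delta)$, the multiplicative walk on a $(\Delta,\delta)$-body
has spectral gap at least $\eta^2/300$. In particular, from a warm start it is
within total variation distance $\eps$ of uniform after
$\Delta^{O(1)}\log(2/\eps)$ steps.
\end{theorem}

\noindent
The clusters are typically small, so a step is cheap to implement. Standard
annealing, carried out in Appendix~\ref{app:alg}, then gives our result on
lattice points. As is customary, we count operations on real numbers.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$P\subseteq\R^n$ be a $\Delta$-sparse packing polytope that contains a ball of
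radius $\Delta^C$, and let $\eps\in(0,1/2]$.
\begin{enumerate}
\item A point within total variation distance $\eps$ of uniform on $P\cap\Z^n$
  can be generated in expected time $n^2\poly(\Delta,\log(n/\eps))$.
\item The number $|P\cap\Z^n|$ can be estimated within a factor $1\pm\eps$, with
  probability at least $3/4$, in time $\poly(n,\Delta,1/\eps)$.
\end{enumerate}
\end{theorem}

\noindent
The radius we obtain is $O(\Delta^{510})$, and we have not tried to reduce the
exponent. It cannot be reduced below $1$ unless $\mathrm{NP}=\mathrm{RP}$; see
Proposition~\ref{prop:hard} in Appendix~\ref{app:hard}. Under this assumption, the
threshold radius for approximate counting is therefore $\Delta^{\Theta(1)}$. Unlike
that of~\cite{KV}, our argument needs both sparsity and the packing form.

Theorem~\ref{thm:gap} rests on two lemmas: (1) the distribution of $y$ satisfies
the criterion of Theorem~\ref{thm:bochner} up to an error that is \emph{linear} in
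the cluster sizes, and (2) no function can concentrate on large clusters without
having a large gradient. In both lemmas, $Q$ is a $(\Delta,\delta)$-body with
$\delta\le\eta$, the vector $y$ is given by~\eqref{eq:noise} with $\kappa=8$, and
$e^{-V}$ is its density. This density is positive on $\R^n$ since $Q$ contains all
small positive vectors. It is $C^6$ since the density of $\Gamma_8$, extended by
zero, is $C^6$ with bounded derivatives.

\begin{lemma}\label{lem:convex}
Let $\theta:=400\,\eta^{-2}(\delta/\eta)^{1/4}$. For $f\in C_c^\infty(\R^n)$ and
$u_j:=\partial_jf$,
\[
\E(Lf)^2\ \ge\ \sum_{j=1}^n
\E\Big[\tfrac12\|\nabla u_j\|^2+\big(\tfrac1{800}-\theta k_j\big)u_j^2\Big].
\]
\end{lemma}

\noindent
The proof compares each cluster with its convex relaxation. The strategy of
smoothing a discrete measure and then using convexity follows Bauerschmidt and
Bodineau~\cite{BB}, and the form of the walk follows the proximal sampler of Lee,
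Shen and Tian~\cite{LST}. The positive constant comes from a power change of
variables in the orthant, a device related to Klartag's weighted Poincar\'e
inequalities~\cite{Klartag}.

\begin{lemma}\label{lem:cluster}
For every $j\in[n]$ and $h\in C_c^\infty(\R^n)$,
\[
\E[k_jh^2]\ \le\ 24\Delta^6\,\E\big[h^2+\|\nabla h\|^2\big].
\]
\end{lemma}

\noindent
Clusters of size about $\log n$ do occur, and this lemma is what makes the radius
independent of $n$. Its proof applies the Lyapunov function method
(see~\cite{BBCG}) to a sum over trees of the kind introduced by Alon~\cite{Alon}
for the local lemma.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By~\eqref{eq:param}, $24\Delta^6\theta\le1/1600$. Applying Lemma~\ref{lem:cluster} to
each $u_j$ in Lemma~\ref{lem:convex} gives $\E(Lf)^2\ge\E\|\nabla f\|^2/1600$. By
Theorem~\ref{thm:bochner}, $\Var h(y)\le1600\E\|\nabla h(y)\|^2$.

Let $y':=y+w$ with an independent $w\sim\Gamma_8^{\otimes n}$. Then $(x,y')$ is
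distributed as in~\eqref{eq:noise} with $\kappa=16$. For a bounded function
$F=F(y')$, let $h(y):=\E[F\mid y]$. Differentiating the density of $w$ gives
$\partial_jh=\E[F\cdot(1/\eta-7/w_j)\mid y]$. The variables $1/\eta-7/w_j$ are
independent, with mean $0$ and variance $1/(6\eta^2)$. Bessel's inequality gives
$\|\nabla h\|^2\le\Var(F\mid y)/(6\eta^2)$, and hence
\[
\Var h\le\frac{1600}{6\eta^2}\,(\Var F-\Var h).
\]
Thus $\Var\E[F\mid x]\le\Var h\le(1-\eta^2/300)\Var F$. So the operator
$M:F\mapsto\E[F\mid x]$ has squared norm at most $1-\eta^2/300$ on mean-zero
functions. The transition operator of the walk is $MM^*$, and the theorem follows.
\end{proof}

\section{The smoothed density and the convex relaxation}

This section proves Lemma~\ref{lem:convex}. Fix $y$ and a cluster $B$ of size $k$.
Define $\bar\pi_B$ in the same way as $\pi_B$, but with each active condition
$e^{y-v}\in Q_i$ relaxed to $g_i(e^{y-v})\le1$. The relaxed conditions are convex in
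$v$, so $\bar\pi_B$ is log-concave.

\begin{fact}\label{fact:cond}
For every $\kappa\ge1$, the distribution $\pi_B$ is $\bar\pi_B$ conditioned on an
event of probability at least $e^{-2\delta k/\eta}$.
\end{fact}

\begin{proof}
The shift $v\mapsto v+\delta\one_B$ maps the support of $\bar\pi_B$ into the event
that all active conditions $e^{y-v}\in Q_i$ of the cluster hold. It multiplies the
density by at least $e^{-(1+1/\eta)\delta k}$.
\end{proof}

For the rest of the section, $\kappa=8$. The next fact is proved by Maurey's
argument for transport inequalities~\cite{Maurey}.

\begin{fact}\label{fact:couple}
There is a coupling of $v\sim\pi_B$ and $\bar v\sim\bar\pi_B$ such that
\[
\Lambda:=\sum_{j\in B}\E\big|v_j^{-2}-\bar v_j^{-2}\big|\ \le\
3k\,\eta^{-2}\sqrt{\delta/\eta}.
\]
Moreover, $\E v_j^{-4}\le\eta^{-4}$ and $\E\bar v_j^{-4}\le\eta^{-4}$ for all $j\in B$.
\end{fact}

\begin{proof}
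Under either distribution, given the other coordinates, the $j$th coordinate is a
Gamma variable of shape $8$ and rate $1+1/\eta$, conditioned to exceed a threshold.
The conditioning can only decrease the mean of its inverse fourth power. That mean
is therefore at most $(1+1/\eta)^4/840\le\eta^{-4}$.

Let $r_j:=|v_j-\bar v_j|/(v_j+\bar v_j)$, and write $\bar\pi_B=e^{-U}$ on its convex
support. For any two points of the support,
\[
U(v)+U(\bar v)-2U\Big(\frac{v+\bar v}2\Big)=-7\sum_j\log(1-r_j^2)\ \ge\ 7\sum_jr_j^2.
\]
Let $F,G$ be bounded measurable functions with $F(v)+G(\bar v)\le7\sum_jr_j^2$. By
the display above and the Pr\'ekopa--Leindler inequality,
$\E_{\bar\pi_B}e^F\cdot\E_{\bar\pi_B}e^G\le1$. Jensen's inequality and
Fact~\ref{fact:cond} now give
\[
\E_{\pi_B}F+\E_{\bar\pi_B}G\le\log\E_{\pi_B}e^F+\log\E_{\bar\pi_B}e^G\le2\delta k/\eta.
\]
By Kantorovich duality, some coupling has $\sum_j\E r_j^2\le2\delta k/(7\eta)$. We have
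$|v_j^{-2}-\bar v_j^{-2}|=r_j(v_j^{-1}+\bar v_j^{-1})^2$. Applying Cauchy--Schwarz
twice,
\[
\Lambda\le4\eta^{-2}\sum_j(\E r_j^2)^{1/2}
\le4\eta^{-2}\sqrt{k\cdot2\delta k/(7\eta)}\le3k\eta^{-2}\sqrt{\delta/\eta}.\qedhere
\]
\end{proof}

The density of $\Gamma_8$ is proportional to $e^{-\psi}$, where
$\psi(s):=s/\eta-7\log s$. Let $\beta:=1/400$, and define three functions of $s>0$:
\[
\chi:=\beta\psi'+\beta(1-\beta),\qquad q:=\frac{(\psi'')^2}{\psi''+\chi},\qquad
\rho:=\psi''-q=\chi-\frac{\chi^2}{\psi''+\chi}.
\]
Put $c:=\beta/\eta+\beta(1-\beta)$, so that $7\beta^2\le c\le2\beta/\eta$ and
$s\chi(s)=cs-7\beta$. Since $7\beta s\le\frac72+\frac72\beta^2s^2$, we have
\begin{equation}\label{eq:D}
D(s):=s^2(\psi''+\chi)=7-7\beta s+cs^2\ \ge\ \tfrac12(7+cs^2).
\end{equation}
In particular, $\psi''+\chi>0$. Proposition~\ref{prop:hess} below bounds $\nabla^2V$
in terms of $\rho$, and Proposition~\ref{prop:1d} shows that $\rho$ is positive in
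the averaged sense that we need.

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
By~\eqref{eq:bochner} and Proposition~\ref{prop:hess},
\[
\E(Lf)^2\ge\sum_j\E\Big[\tfrac12\|\nabla u_j\|^2-\theta k_ju_j^2\Big]
+\sum_j\E\Big[\tfrac12(\partial_ju_j)^2+\rho(v_j)u_j^2\Big].
\]
In the $j$th term of the second sum, condition on $t$ and on all $v_l$ with $l\ne j$.
Then $v_j\sim\Gamma_8$, so Proposition~\ref{prop:1d} bounds this term below by
$\E u_j^2/800$.
\end{proof}

\begin{proposition}\label{prop:hess}
For all $y,u\in\R^n$,
\[
u^\top\nabla^2V(y)\,u\ \ge\ \sum_ju_j^2\big(\E[\rho(v_j)\mid y]-\theta k_j(y)\big).
\]
\end{proposition}

\begin{proof}
Differentiating $e^{-V(y)}\propto\E_t\prod_je^{-\psi(y_j-t_j)}$ twice gives
\[
\nabla^2V(y)=\diag\big(\E[\psi''(v_j)\mid y]\big)-\Cov\big((\psi'(v_j))_{j}\mid y\big).
\]
This matrix is block diagonal over the clusters. So we may assume that $u$ is a unit
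vector supported on one cluster $B$, of size $k$. Take the coupling of
Fact~\ref{fact:couple}, and let $X:=\sum_ju_j\psi'(v_j)$ and
$\bar X:=\sum_ju_j\psi'(\bar v_j)$. We must show that
\begin{equation}\label{eq:goal}
\Var X\le\sum_ju_j^2\E q(v_j)+\theta k.
\end{equation}

We first treat $\bar X$, using the variables $\zeta_j:=e^{\beta(y_j-\bar v_j)}$. Their
range is cut out by $0<\zeta_j<e^{\beta y_j}$ and the active conditions
$g_i(\zeta^{1/\beta})\le1$. It is convex because each $g_i$ is convex and
nondecreasing. On this range, $\zeta$ has density proportional to
$\exp(-\sum_jW_j(\zeta_j))$, where
\[
W_j=\psi(\bar v_j)+(1-\beta)\bar v_j,\qquad
\frac{d^2W_j}{d\zeta_j^2}=\frac{(\psi''+\chi)(\bar v_j)}{(\beta\zeta_j)^2}>0,\qquad
\frac{\partial\bar X}{\partial\zeta_j}=-\frac{u_j\psi''(\bar v_j)}{\beta\zeta_j}.
\]
The Brascamp--Lieb inequality~\cite{BL} states that
$\Var F\le\E[\nabla F^\top(\nabla^2W)^{-1}\nabla F]$ under a density $e^{-W}$ on a
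convex set with $\nabla^2W\succ0$. Here it gives
\begin{equation}\label{eq:BL}
\Var\bar X\le\sum_ju_j^2\E q(\bar v_j).
\end{equation}

We now transfer this bound to $X$. By~\eqref{eq:D}, $q=49/(s^2D)\le14/s^2$ and
$|sD'|\le4D$. Hence $|q'|\le6q/s\le84/s^3$, and so
$|q(s)-q(\bar s)|\le42|s^{-2}-\bar s^{-2}|$. It follows that
\[
\Var\bar X\le14\eta^{-2},\qquad
\sum_ju_j^2\E q(\bar v_j)\le\sum_ju_j^2\E q(v_j)+42\Lambda.
\]
Since $(s^{-1}-\bar s^{-1})^2\le|s^{-2}-\bar s^{-2}|$, Cauchy--Schwarz gives
$\E(X-\bar X)^2\le49\Lambda$. Thus
$\sqrt{\Var X}\le\sqrt{\Var\bar X}+7\sqrt\Lambda$. Squaring and using~\eqref{eq:BL},
\[
\Var X\le\sum_ju_j^2\E q(v_j)+56\sqrt\Lambda/\eta+91\Lambda.
\]
By Fact~\ref{fact:couple}, and since $k\ge1$ and $\delta\le\eta$, the last two terms sum
to at most $(56\sqrt3+273)k\eta^{-2}(\delta/\eta)^{1/4}\le\theta k$. This
proves~\eqref{eq:goal}.
\end{proof}

\begin{proposition}\label{prop:1d}
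Let $s\sim\Gamma_8$, and let $h=h(s)$ be a bounded $C^1$ function with bounded
derivative. Then $\E[\frac12(h')^2+\rho h^2]\ge\frac1{800}\E h^2$.
\end{proposition}

\begin{proof}
Integration by parts gives $\E[\psi'h^2]=2\E[hh']$. Since
$2\beta|hh'|\le4\beta^2h^2+\frac14(h')^2$,
\[
\E[\chi h^2]\ge(\beta-5\beta^2)\E h^2-\tfrac14\E(h')^2.
\]
Let $\ell:=\chi-\rho=(cs-7\beta)^2/D$. By~\eqref{eq:D},
$0\le\ell\le2(c^2s^2+49\beta^2)/(7+cs^2)$. Hence $\sup\ell\le2c\le4\beta/\eta$. Using
$\E s^2=72\eta^2$, we also get $\E\ell\le97\beta^2$.

An exponential variable of mean $\eta$ has Poincar\'e constant $4\eta^2$, and $s$ is a
sum of eight independent such variables. Therefore
\begin{equation}\label{eq:gamma}
\Var h\le32\eta^2\E(h')^2.
\end{equation}
From $h^2\le2(\E h)^2+2(h-\E h)^2$ we obtain
\[
\E[\ell h^2]\le194\beta^2\E h^2+256\beta\eta\E(h')^2\le194\beta^2\E h^2+\tfrac14\E(h')^2.
\]
Subtracting this from the first bound proves the claim, because
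$\beta-199\beta^2\ge1/800$.
\end{proof}

\section{The effect of large clusters}\label{sec:cluster}

This section proves Lemma~\ref{lem:cluster}. We work with the pair $Z=(t,v)$
from~\eqref{eq:noise}, and write $h(Z)$ for $h(t+v)$. Call constraint $i$ \emph{bad} if
\[
g_i(e^t)>e^{-2\tau}\qquad\text{or}\qquad\max_{l\in S_i}v_l>\tau,
\]
and let $\mathcal B=\mathcal B(Z)$ be the set of bad constraints. If $i$ is not bad, then
$g_i(e^y)\le e^{-\tau}\le e^{-\delta}$. So every active constraint is bad.

Join two constraints if they share a variable. The closed neighborhood $N(i)$ of $i$ in
this graph has at most $\Delta^2$ elements. Fix a variable $j$. A \emph{tree} is either
the empty set, or a set $T$ of constraints such that:
\begin{itemize}
\item some $i\in T$ has $j\in S_i$;
\item distinct elements of $T$ are at distance at least $3$;
\item $T$ becomes connected when its elements at distance exactly $3$ are joined.
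\end{itemize}
A graph of maximum degree $d$ has at most $(ed)^{s-1}$ connected sets of size $s$ that
contain a given vertex. So there are at most $\alpha^s$ trees of size $s$, where
$\alpha:=3\Delta^6$.

Let $\sigma=\sigma(Z)$ be the size of the largest tree contained in $\mathcal B$. We
claim that
\begin{equation}\label{eq:size}
k_j\le1+\Delta^5\sigma.
\end{equation}
If no active constraint contains $j$, then $k_j=1$. Otherwise, start a tree with one
that does. As long as possible, add an active constraint of the cluster at distance
exactly $3$ from the current tree. The active constraints of the cluster form a
connected set, so when the process stops they all lie within distance $2$ of the tree.
Hence there are at most $\Delta^4\sigma$ of them, which gives~\eqref{eq:size}.

Proposition~\ref{prop:move} below constructs, for each $i$, a random move
$Z\mapsto Z^i$ that repairs constraint $i$. We combine these moves using a Lyapunov
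function.

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Let $\lambda:=(2\alpha)^2$. For a set $\mathcal B$ of constraints, define
\[
G(\mathcal B):=\sum_{\text{trees }T}\lambda^{|T\cap\mathcal B|-|T\setminus\mathcal B|}.
\]
This function is positive and nondecreasing in $\mathcal B$. Let $\omega_{\mathcal B}$ be
the distribution on trees proportional to the summands. Let $n_+$ and $n_-$ be the means
of $|T\cap\mathcal B|$ and $|T\setminus\mathcal B|$ under $\omega_{\mathcal B}$.

Since $\sum_T(2\alpha)^{-|T|}\le2$, the entropy of $\omega_{\mathcal B}$ is at most
$\log2+\frac12(n_++n_-)\log\lambda$. Also, $\log G$ equals this entropy plus
$(n_+-n_-)\log\lambda$, and $G\ge\lambda^\sigma$. Dividing by $\log\lambda$ gives
$0\le\sigma\le\frac12+\frac32n_+-\frac12n_-$. Thus
\begin{equation}\label{eq:gibbs}
\sigma\le\tfrac12+\tfrac32n_+,\qquad n_++n_-\le4n_++1.
\end{equation}

Suppose that $i\in\mathcal B$. Write $\mathcal B'=\mathcal B(Z^i)$, $G=G(\mathcal B)$ and
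$G'=G(\mathcal B')$. By Proposition~\ref{prop:move}(a),
$\mathcal B'\subseteq\mathcal B\setminus\{i\}$ and
$\mathcal B\subseteq\mathcal B'\cup N(i)$. A tree has at most one element in $N(i)$.
Therefore,
\[
1-\frac{G'}G\ge(1-\lambda^{-2})\,\omega_{\mathcal B}(i\in T)
\ge\tfrac34\,\omega_{\mathcal B}(i\in T),
\qquad
\frac G{G'}-1\le\lambda^2\,\omega_{\mathcal B'}\big(T\cap N(i)\ne\emptyset\big).
\]
By the AM--GM inequality,
\[
\big(h(Z)-h(Z^i)\big)^2\ \ge\ \Big(1-\frac{G'}G\Big)h(Z)^2-\Big(\frac G{G'}-1\Big)h(Z^i)^2.
\]
Substitute the two bounds, multiply by $\one[i\in\mathcal B]$, and take expectations. The
last term is then controlled by Proposition~\ref{prop:move}(b). With $p:=30\Delta\tau$,
we get
\[
\E\big(h(Z)-h(Z^i)\big)^2\ge
\E\Big[h^2\Big(\tfrac34\one[i\in\mathcal B]\,\omega_{\mathcal B}(i\in T)
-p\lambda^2\,\omega_{\mathcal B}(T\cap N(i)\ne\emptyset)\Big)\Big].
\]
Now sum over $i$, and use Proposition~\ref{prop:move}(c) on the left. Each variable lies
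in at most $\Delta$ sets $S_i$, and each constraint lies in at most $\Delta^2$ sets
$N(i)$. Hence
\[
8\Delta\E\|\nabla h\|^2\ \ge\
\E\Big[h^2\big(\tfrac34n_+-p\lambda^2\Delta^2(n_++n_-)\big)\Big].
\]
By~\eqref{eq:param}, $p\lambda^2\Delta^2=30\cdot36^2\cdot10^{-6}\le1/16$. So
by~\eqref{eq:gibbs}, the factor multiplying $h^2$ is at least
$n_+/2-1/16\ge(\sigma-1)/3$. This gives
$\E[\sigma h^2]\le\E h^2+24\Delta\E\|\nabla h\|^2$, and the lemma follows
from~\eqref{eq:size}.
\end{proof}

\begin{proposition}\label{prop:move}
Let $\kappa\in\{8,16\}$. For each constraint $i$, there is a random move $Z\mapsto Z^i$
that changes only coordinates in $S_i$ and has the following properties.
\begin{enumerate}
\item[(a)] $\mathcal B(Z)\setminus N(i)\subseteq\mathcal B(Z^i)\subseteq
  \mathcal B(Z)\setminus\{i\}$.
\item[(b)] For all $F\ge0$,
  $\E\big[\one[i\in\mathcal B(Z)]\,F(Z^i)\big]\le30\Delta\tau\E F(Z)$.
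\item[(c)] If $\kappa=8$ and $h\in C_c^\infty(\R^n)$, then
  $\E(h(Z)-h(Z^i))^2\le8\sum_{l\in S_i}\E(\partial_lh)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $S=S_i$. Let $v'$ be obtained from $v$ by replacing $v_S$ with an independent
copy conditioned on having all coordinates at most $\tau$. Let $\xi$ be uniform in
$[\frac1{2\Delta},\frac1\Delta]$, independently of everything else. Define
\[
Z^i:=(t-\xi\one_S,\ v').
\]
The move divides $g_i(e^t)\le1$ by $e^\xi\ge e^{2\tau}$. It does not increase any
$g_l(e^t)$, and it creates no noise coordinate above $\tau$. This proves (a).

We record two density bounds. By Markov's inequality,
$\pr[v_l>\tau]\le16\eta/\tau=\tau$. Since $\Delta\tau\le1/2$, the law of $v'$ has density at
most $2$ relative to that of $v$. Next, $t$ has density
$\mu(t)\propto e^{\one^\top t}\one[e^t\in Q]$. As $Q$ is closed under decreasing
coordinates,
\begin{equation}\label{eq:shift}
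\mu(t+s\one_S)\le e\,\mu(t)\qquad\text{for all }t\in\R^n\text{ and }0\le s\le1/\Delta.
\end{equation}

For (b), consider first the event that $g_i(e^t)\in(e^{-2\tau},1]$. Given the endpoint
$t'=t-\xi\one_S$, we have $g_i(e^t)=e^\xi g_i(e^{t'})$. So the event confines $\xi$ to an
interval of length $2\tau$, on which the density of $\xi$ is at most $2\Delta$.
By~\eqref{eq:shift} and the bound for $v'$, this event contributes at most
$2e\cdot4\Delta\tau\E F(Z)$. The event $\max_{l\in S}v_l>\tau$ has probability at most
$\Delta\tau$ and is independent of $Z^i$. So it contributes at most $2e\Delta\tau\E F(Z)$.
Since $10e\le30$, (b) follows.

For (c), let $\mathcal E:=\sum_{l\in S}\E(\partial_lh)^2$. The bound for $v'$ and the
tensorized form of~\eqref{eq:gamma} give
\[
\E\big(h(t+v)-h(t+v')\big)^2\le4\E\Var_{v_S}h\le128\eta^2\mathcal E\le\mathcal E.
\]
By Cauchy--Schwarz,
\[
\big(h(t+v')-h(Z^i)\big)^2\le\int_0^{1/\Delta}\sum_{l\in S}(\partial_lh)^2(t-s\one_S+v')\,ds.
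\]
By the two density bounds, the right side has expectation at most
$(2e/\Delta)\mathcal E\le3\mathcal E$. So the whole move costs at most
$2(\mathcal E+3\mathcal E)$.
\end{proof}

\appendix
\section{From the mixing time to counting}\label{app:alg}

\begin{fact}\label{fact:tail}
If $y$ is given by~\eqref{eq:noise} with $\kappa=16$, then
$\pr[k_j>1+\Delta^5s]\le e^{-s}$ for all $s\ge0$.
\end{fact}

\begin{proof}
Let $T$ be a tree and $i\in T$. The move $Z^i$ does not change the status of the other
elements of $T$. So Proposition~\ref{prop:move}(b) gives
$\pr[T\subseteq\mathcal B]\le p\pr[T\setminus\{i\}\subseteq\mathcal B]$ with
$p=30\Delta\tau$. The same step applies to every subset of $T$, so
$\pr[T\subseteq\mathcal B]\le p^{|T|}$. A tree contains trees of all smaller sizes. Hence
$\pr[\sigma>s]\le(\alpha p)^{\lceil s\rceil}\le e^{-s}$, and we conclude
by~\eqref{eq:size}.
\end{proof}

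We use the following result of Lov\'asz and Vempala~\cite{LV}. Let $f$ be a log-concave
density on $\R^k$ that can be evaluated up to a constant factor. Suppose that its level
set of probability $1/8$ contains a ball of radius $r_1$, and that its mean squared
distance from its mean is at most $r_2^2$. Suppose we are given a point $z$ at distance at
least $r_1$ from the boundary of the support. Then hit-and-run from $z$ samples $f$ within
total variation distance $\nu$ in time polynomial in $k$, $r_2/r_1$,
$\log(\max f/f(z))$ and $\log(1/\nu)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Implementing a step.} Consider a $(\Delta,\delta)$-body with
$\delta\le\delta_0(\Delta)$, and let $\nu\in(0,1/e)$. Given $x$, draw $v$, and compute $y$
and its clusters. For each cluster $B$, draw proposals from $\bar\pi_B$ until one
satisfies the conditions $Q_i$ of the cluster. By Fact~\ref{fact:cond}, this samples
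$\pi_B$ using at most $e^{2\delta k/\eta}$ proposals in expectation, where $k=|B|$.

We check the hypotheses of~\cite{LV} for $\bar\pi_B$.
\begin{itemize}
\item Increasing one coordinate by at most $\eta$ multiplies the density by at least
  $e^{-2}$. So a set of probability $1/8$ has only $O(1)$ disjoint translates of this
  kind. If the set is convex, its width is therefore $\Omega(\eta/\sqrt k)$ in every
  direction, and it contains a ball of radius $\eta/\poly(k)$.
\item The support contains $v_B+[0,\infty)^B$. So $\bar\pi_B$ is a product of Gamma
  distributions conditioned on an event of probability at least
  $e^{-2\|v_B\|_1/\eta}$. Their exponential tails give
  $r_2=O(k\eta+\|v_B\|_1)$.
\item The point $z=v_B+\eta\one_B$ is at distance at least $\eta$ from the boundary, and
  $\log(\max f/f(z))=O(k+\|v_B\|_1/\eta)$.
\end{itemize}

Generate each proposal with error $\nu$. Abort the algorithm, with an arbitrary output,
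if some $v_j$ exceeds $\log(1/\nu)$, if some $k_j$ exceeds $1+\Delta^5\log(1/\nu)$, or if
some cluster needs more than $\nu^{-1/4}$ proposals. Each proposal then costs
$\poly(\Delta,\log(1/\nu))$. Since $2\delta\Delta^5/\eta\le1/16$, an exact proposal for a
cluster of permitted size is accepted with probability at least $\nu^{1/8}$.

Suppose that $x$ has density at most $e$ relative to uniform, a property that the exact
walk preserves. We have $\pr[v_j>\log(1/\nu)]\le\nu\E e^{v_j}\le2\nu$. Together with
Fact~\ref{fact:tail}, this shows that the implemented step can be coupled to agree with
the exact step except with probability $O(n\nu^{3/4})$. Fact~\ref{fact:tail} also gives
$\E e^{2\delta k_j/\eta}=O(1)$, so the exact step uses $O(n)$ proposals in expectation.

\medskip
\emph{Annealing.} Choose $C$ so that $\Delta^{-C}\le\delta_0(\Delta+1)$ for all
$\Delta\ge2$. Let $Q$ be the union of cubes associated with $P$, which is a
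$(\Delta,\delta)$-body with $\delta=\Delta^{-C}$. Let $d_j:=1/\max_ig_i(\one_{\{j\}})$, and
define
\[
Q(r):=Q\cap\prod_j(0,rd_j].
\]
Each $Q(r)$ is a $(\Delta+1,\delta)$-body, and $Q(1)=Q$. For $r=1/(2\Delta)$, every $g_i$ is
at most $1/2\le e^{-\delta}$ on the box, so $Q(r)$ is the whole box. For $r\le r'$ we have
$(r/r')Q(r')\subseteq Q(r)\subseteq Q(r')$. Hence
$\vol Q(r')\le e\vol Q(r)$ whenever $r'\le(1+1/n)r$.

Increase $r$ from $1/(2\Delta)$ to $1$ in $O(n\log\Delta)$ such phases, starting from a
uniform point of the box. A uniform point of one body has density at most $e$ relative
to the uniform distribution on the next. By Theorem~\ref{thm:gap},
$\Delta^{O(1)}\log(1/\nu)$ steps bring it within distance $\nu$ of uniform. The total
number of steps is thus $N=n\Delta^{O(1)}\log(1/\nu)$.

Except with probability $O(nN\nu^{3/4})$, the algorithm agrees with an ideal process that
takes exact steps and starts each phase from an exactly uniform point of the previous
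body. On the exceptional event, it uses at most $n\nu^{-1/4}$ proposals per step. Take
$\nu=(\eps/(n\Delta))^{C'}$ for a large absolute constant $C'$. Then the total error is at
most $\eps$, and the expected number of proposals is $O(nN)$. Returning
$\lfloor x\rfloor$ proves the first part.

For the second part, $|P\cap\Z^n|=\vol Q$ is the known volume of the initial box, divided
by the product of the ratios $\vol Q(r)/\vol Q(r')$ over the phases. Each ratio is at
least $1/e$, and is the probability that a uniform point of $Q(r')$ lies in $Q(r)$. By
Hoeffding's inequality, $\poly(n,\Delta,1/\eps)$ independent samples estimate all the
ratios to relative error $O(\eps/(n\log\Delta))$. Markov's inequality turns the expected
running time into a worst-case bound, at the cost of a small constant probability of
failure.
\end{proof}

\section{Hardness for small balls}\label{app:hard}

\begin{proposition}\label{prop:hard}
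Let $R\ge1$ and $\Delta\ge4R+8$ be integers. Unless $\mathrm{NP}=\mathrm{RP}$, there is no
fully polynomial randomized approximation scheme for the number of integer points in
$\Delta$-sparse packing polytopes that contain a ball of radius $R/2$.
\end{proposition}

\begin{proof}
For a graph $H$, let $Z_H(\lambda):=\sum_I\lambda^{|I|}$, where $I$ ranges over the
independent sets. Sly and Sun~\cite{SS} proved that for $d\ge3$ and
$\lambda>(d-1)^{d-1}/(d-2)^d$, there is no such scheme for $Z_H(\lambda)$ on $d$-regular
graphs unless $\mathrm{NP}=\mathrm{RP}$. This threshold is at most $4/(d-2)$, so their
result applies to $d=\Delta-1$ and $\lambda=1/(R+1)$.

Given a $d$-regular graph $H$ on $n$ vertices, let $P$ be defined by $0\le x_u\le R+1$
for the vertices $u$, and $x_u+x_w\le2R+1$ for the edges $uw$. This polytope is
$\Delta$-sparse and contains $[0,R]^n$. A point of $\{0,\dots,R+1\}^n$ lies in $P$ exactly
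when its coordinates equal to $R+1$ form an independent set. Hence
$|P\cap\Z^n|=(R+1)^nZ_H(1/(R+1))$.
\end{proof}

\end{document}
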